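# A classification of valid semi-parametric models for the mean residual life function

Claude

*Autonomous unpublished manuscript*

**Abstract** The proportional, additive and transformed mean residual life (MRL) models can return functions that are not the MRL of any distribution. We call a regression model valid on a class of baselines if it keeps the class invariant at every value of the linear predictor, does not depend on the reference level, and is monotone in the baseline. No functional form or continuity is assumed. For lifetimes with unbounded support, and classes defined by slope bounds $-p(m)\le m'\le q(m)$ with mild conditions on $p$ and $q$, we determine the form of all valid models. One whose covariate effect has the same direction for all ages and baselines exists if and only if $\int_0^1(1/p+1/q)=\infty$. In particular, none exists when the baseline is unrestricted. For decreasing baselines, each link function for the mean lifetime extends to exactly one valid model. For these models we give an estimator that is a proper MRL function for every sample and covariate value. It is root-$n$ consistent given a smooth link, bounded covariates, covariate-independent censoring and sufficient follow-up. It is asymptotically Gaussian if the baseline is also smooth and strictly decreasing.

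**Keywords** Accelerated failure time · Mean residual life · Order isomorphism · Right censoring · Variation independence

## 1 Introduction

Hazard regression owes much of its convenience to the fact that a positive multiple of a hazard is again a hazard. The baseline and the regression parameter can therefore be chosen separately. Life expectancy is easier to interpret than a hazard, but it is harder to model. For a survival time $T>0$ with survival function $S$ and finite mean, the mean residual life (MRL) function and its inversion formula are

$$m(t)=E[T-t\mid T>t],\qquad S(t)=\frac{m(0)}{m(t)}\exp\left\{-\int_0^t\frac{du}{m(u)}\right\},\tag{1}$$

with $m(t)=0$ once $S(t)=0$. By the theorem of Hall and Wellner (1981), a function is a proper MRL function exactly when:

(a) $m\ge0$ and $m(0)>0$;

(b) $t+m(t)$ never decreases;

(c) if $m$ or its left limit vanishes at some point, then $m$ is zero from that point on, and otherwise $\int_0^\infty dt/m(t)=\infty$;

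(d) $m$ is right-continuous and jumps only upward.

The standard semi-parametric models for a covariate $z\in\mathbb R^d$ have the form

$$m(t|z)=g\{\alpha(t)+\beta^Tz\},\tag{2}$$

where $g$ is known and $\alpha$ is unspecified (Sun and Zhang 2009). Taking $g=\exp$ gives the proportional model of Oakes and Dasu (1990), and the identity gives the additive model of Chen and Cheng (2006). McLain and Ghosh (2011) stressed that the admissible values of $\beta$ depend on the unknown baseline. In one of their simulations the additive fit was negative at a late age in every run, and recoding the covariate did not help. They called for theoretically valid semi-parametric methods, and left open the construction of an estimator satisfying (a–d).

Other work gives conditions on the effect for a specified baseline (e.g., Das and Nanda 2017), or obtains proper estimates by leaving the setting of one baseline and one regression parameter. Poynor and Kottas (2014) use mixtures of densities. Zhao et al (2020) use an index model, in which the MRL function is estimated at a nonparametric rate. For binary outcomes, Richardson et al (2017) removed a similar dependence between baseline and effect by changing the nuisance parameter. We know of no result that says which MRL models are free of the difficulty.

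This paper gives such a classification. It shows that the defect of (2) is shared by every model that meets a few natural requirements and has an unrestricted baseline. It also identifies the slope restrictions that remove the defect. For decreasing MRL functions the classification yields a family of models that appears to be new, apart from its accelerated failure time member.

Section 2 contains the classification. Section 3 describes the models for decreasing MRL functions and their estimation from censored data. Examples follow in Sect. 4 and a discussion in Sect. 5. The regularity conditions and all proofs are in the appendix.

## 2 Valid semi-parametric models for the conditional MRL function

### 2.1 Models and baseline classes

Let $\mathcal C$ be a class of MRL functions, ordered pointwise. Consider a model

$$m(\cdot|z)=R_{\beta^Tz}\,m_0,\qquad m_0\in\mathcal C,$$

where each $R_\eta$ is an arbitrary operator. The value $R_\eta m_0(t)$ may depend on the whole baseline. We call the model *valid* on $\mathcal C$ if, for all real $\eta$ and $\eta'$:

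(V1) $R_\eta$ maps $\mathcal C$ into $\mathcal C$;

(V2) $R_0$ is the identity and $R_{\eta+\eta'}=R_\eta R_{\eta'}$;

(V3) $m_1\le m_2$ implies $R_\eta m_1\le R_\eta m_2$.

Requirement (V1) lets the baseline and $\beta$ vary independently. Requirement (V2) lets any covariate value serve as the reference. Requirement (V3) places the model on the MRL scale: a stratum with the longer life expectancy at all ages keeps that advantage at every covariate value. Model (2) and its versions with time-varying coefficients satisfy (V2) and (V3) wherever they are defined.

The sign of a coefficient has a meaning at all ages when $R_\eta m\ge m$ and $R_\eta m(0)>m(0)$ for every $\eta>0$ and $m\in\mathcal C$. We then call the model *directional*.

A *valid effect* is a bijection $R$ of $\mathcal C$ such that $m_1\le m_2$ if and only if $Rm_1\le Rm_2$. Each operator of a valid model is a valid effect. Results about valid effects also cover a single two-sample comparison, where there is no linear predictor.

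Let $\mathcal M$ be the class of MRL functions of lifetimes with unbounded support. These are the right-continuous functions that satisfy (b), are bounded away from zero on bounded intervals, and have $\int_0^\infty dt/m=\infty$. We consider shape restrictions of the form

$$-p\{m(t)\}\le m'(t)\le q\{m(t)\}.\tag{3}$$

The following conventions hold throughout.

- Either $p\equiv0$, or $p$ is continuous on $(0,\infty)$ with values in $(0,1]$.
- Either $q\equiv0$, or $q\equiv\infty$, or $q$ is continuous, positive and bounded.
- The functions $p$ and $q$ are not both zero.

To state (3) without derivatives, let $P$ and $Q$ be antiderivatives of $1/p$ and $1/q$. On $\Omega=[0,\infty)\times(0,\infty)$ define two *clocks*,

$$A(t,x)=\begin{cases}P(x)+t,&p>0,\\ x,&p\equiv0,\end{cases}\qquad B(t,x)=\begin{cases}Q(x)-t,&0<q<\infty,\\ -t,&q\equiv\infty,\\ x,&q\equiv0.\end{cases}$$

They form a coordinate system on $\Omega$. A positive function has *monotone clocks* if $A$ is nondecreasing and $B$ is nonincreasing along its graph. Let $\mathcal M(p,q)$ be the set of $m\in\mathcal M$ with monotone clocks. Then $\mathcal M(1,\infty)=\mathcal M$, while $\mathcal M(0,\infty)$ and $\mathcal M(1,0)$ are the increasing and the decreasing members of $\mathcal M$, in the weak sense.

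We also allow for smoothness restrictions. A subclass $\mathcal C$ is *full* in $\mathcal M(p,q)$ if each $m\in\mathcal M(p,q)$ is both the least upper bound of a nonempty subset of $\mathcal C$ and the greatest lower bound of a nonempty subset of $\mathcal C$.

### 2.2 The classification

**Theorem 1** *(Classification) Let $R$ be a valid effect on a full subclass $\mathcal C$ of $\mathcal M(p,q)$. Then there are a homeomorphism $\Phi$ of $\Omega$ and increasing bijections $\psi,\chi$ of the ranges of $A,B$ such that*

$$A\circ\Phi=\psi\circ A,\qquad B\circ\Phi=\chi\circ B,\tag{4}$$

*and $\Phi$ maps the graph of each $m\in\mathcal C$ onto the graph of $Rm$. Conversely, any such $\Phi$ that permutes the graphs of the members of $\mathcal C$ defines a valid effect.*

In the three principal classes, the clocks are two of the three quantities age, remaining life expectancy and expected age at death.

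**Corollary 1** *Let $R$ be a valid effect on $\mathcal C$. In each case below, $\phi$ and $\psi$ denote increasing bijections of $[0,\infty)$ that do not depend on $m$.*

*(I) Let $\mathcal C$ be any subclass of $\mathcal M$ containing all members with a positive $C^\infty$ hazard, or the class of all MRL functions, bounded supports included. Then*

$$Rm\{\phi(t)\}=\phi\{t+m(t)\}-\phi(t).\tag{5}$$

*If $R$ commutes with changes of the time unit, or maps exponential laws to exponential laws, then $Rm(t)=c\,m(t/c)$ for some $c>0$. This is the accelerated failure time effect.*

*(II) If $\mathcal C=\mathcal M(0,\infty)$, then $Rm\{\phi(t)\}=\psi\{m(t)\}$.*

*(III) If $\mathcal C=\mathcal M(1,0)$, then*

$$Rm\big[\psi\{t+m(t)\}-\psi\{m(t)\}\big]=\psi\{m(t)\}.\tag{6}$$

On $\mathcal M$, the only restriction on $\phi$ is that (5) and its inverse preserve the tail condition in (c). This holds, for example, when $\phi$ and $\phi^{-1}$ are Lipschitz.

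We next decide when a valid model can be directional. By a *link* we mean an increasing bijection $g:\mathbb R\to(0,\infty)$. With $1/0=\infty$ and $1/\infty=0$, put

$$J=\int_0^1\left\{\frac1{p(x)}+\frac1{q(x)}\right\}dx.$$

**Theorem 2** *(Directional models)*

*(I) If $J<\infty$ and $\mathcal C$ is full in $\mathcal M(p,q)$, then the identity is the only valid effect with $Rm\ge m$ for all $m\in\mathcal C$. The same is true for each class in Corollary 1(I).*

*(II) If $J=\infty$, then there is a valid directional model on $\mathcal M(p,q)$.*

*(III) For $p>0$, model (2) with link $g$ is valid on $\mathcal M(p,\infty)$ if and only if $g'=c\,p(g)$ for some constant $c>0$.*

The integral $J$ is the least time in which (3) lets an MRL function fall from one to nearly zero and climb back. When this time is finite, every nontrivial valid effect raises life expectancy at some age for some baseline, and lowers it at some age for some baseline. No new link, time-varying coefficient or nonlocal operator can avoid this.

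The proof of Theorem 1 recovers the points of $\Omega$ from the order alone. This strategy is familiar from Kaplansky (1947) for continuous functions and from Artstein-Avidan and Milman (2009) for convex functions. The form (4) is the analogue of the causal maps of two-dimensional space-time (Zeeman 1964).

## 3 Modeling and estimation of a decreasing conditional MRL function

### 3.1 The model

Fix a link $g$ and write $\tau(s,u)=g(u+s)-g(u)$. Let $\mathcal A$ be the set of functions $\alpha:[0,\infty)\to\mathbb R$ for which $\alpha(s)$ is nonincreasing and $s+\alpha(s)$ is nondecreasing. For $\alpha\in\mathcal A$, define

$$m(t|z)=g\{\alpha(s)+\beta^Tz\}\quad\text{at}\quad t=\tau\{s,\alpha(s)+\beta^Tz\},\qquad s\ge0,\tag{7}$$

and put $m(t|z)=0$ at ages that are not of this form. Thus (7) is model (2) read at the operational age $s=g^{-1}(t+m)-g^{-1}(m)$. Setting $s=0$ gives

$$E[T\mid Z=z]=g\{\alpha(0)+\beta^Tz\},$$

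so $\beta$ is the coefficient of a generalized linear model for the mean lifetime.

**Theorem 3** *(Decreasing baselines)*

*(I) For every link $g$, every $\alpha\in\mathcal A$ and all $\beta,z\in\mathbb R^d$, the function (7) is nonincreasing and satisfies (a–d). For fixed $g,\beta,z$, each nonincreasing MRL function arises from exactly one $\alpha\in\mathcal A$.*

*(II) For every link, (7) is a valid directional model on $\mathcal M(1,0)$, and also on the class of all nonincreasing MRL functions.*

*(III) Every valid directional model on $\mathcal M(1,0)$ is of the form (7). It is determined by its effect on the mean lifetime.*

### 3.2 The estimator

We observe independent copies $(X_i,\delta_i,Z_i)$, $i=1,\dots,n$, of $X=\min(T,C)$, $\delta=I_{(T\le C)}$ and $Z$. Let $\hat S_C$ be the left-continuous Kaplan–Meier estimator of $S_C(t)=\Pr(C\ge t)$. We use the inverse probability weights $W_i=\delta_i/\hat S_C(X_i)$, as in Stute (1996) and Sun and Zhang (2009).

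Let $(\hat\alpha_0,\hat\beta)$ solve

$$\sum_{i=1}^nW_i\,(1,Z_i^T)^T\{X_i-g(a+b^TZ_i)\}=0\tag{8}$$

in $(a,b)$. If there is no unique solution, take $\hat\beta=0$. Next define

$$U_n(a,b,s)=\frac1n\sum_{i=1}^nW_i\{X_i-g(a+s+b^TZ_i)\}\,I_{\{X_i>\tau(s,\,a+b^TZ_i)\}},$$

and

$$\tilde\alpha(s)=\inf\{a:U_n(a,\hat\beta,s)\le0\},\qquad\hat\alpha(s)=\inf_{0\le r\le s}\tilde\alpha(r).$$

If no failure is observed, take $\hat\alpha\equiv0$. The running infimum is the device that Kochar et al (2000) used for a single sample. The estimator $\hat m$ is (7) evaluated at $(\hat\alpha,\hat\beta)$. It has no bandwidth or truncation point.

**Theorem 4** *(Estimation)*

*(I) For every sample, $\hat\alpha\in\mathcal A$. Hence $\hat m(\cdot|z)$ satisfies (a–d) for every $z\in\mathbb R^d$, whether or not the model is correct.*

*(II) Under (A1)–(A3) of the appendix, $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero. For each compact set $\mathcal K\subset\{(t,z):m(t|z)>0\}$,*

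$$\sup_{\mathcal K}|\hat m(t|z)-m(t|z)|=O_p(n^{-1/2}).$$

*(III) If $\alpha$ is also continuously differentiable and strictly decreasing, then $\sqrt n(\hat m-m)$ converges weakly in $\ell^\infty(\mathcal K)$ to a mean-zero Gaussian process.*

Part (II) places no smoothness condition on the baseline, and it allows either shape constraint to be active.

## 4 Examples

For $g=\exp$, model (7) is the accelerated failure time model with a decreasing baseline MRL function.

For a version of the additive model, fix $\varepsilon>0$. Let $g(u)=u$ for $u\ge\varepsilon$ and $g(u)=\varepsilon e^{u/\varepsilon-1}$ otherwise. Then $\tau(s,u)=s$ for $u\ge\varepsilon$. So (7) gives $m(t|z)=\alpha(t)+\beta^Tz$ wherever the right side is at least $\varepsilon$, and it remains a proper MRL function elsewhere. Every decreasing baseline is allowed with every $\beta$. This includes the Weibull laws with shape above one, which McLain and Ghosh (2011) identified as especially troublesome for the additive model.

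For non-monotone baselines, take $p(x)=1-e^{-x}$ and $q\equiv\infty$, so that $J=\infty$. By Theorem 2(III), model (2) is valid on this class for $g(u)=\log(1+e^u)$, and this link is unique up to an affine change of $u$. The class excludes baselines whose hazard vanishes somewhere, such as the lognormal at age zero.

## 5 Discussion

An MRL regression model cannot have an unrestricted baseline, satisfy (V1)–(V3), and be directional. The accelerated failure time model gives up directionality, and model (7) restricts the baseline. One may instead give up (V2). For example, $R_\eta m=m+\eta$ for $\eta\ge0$ and $R_\eta m=e^\eta m$ for $\eta<0$ meets all the other requirements on $\mathcal M$, but its meaning depends on the reference group. Our results also do not prevent fitting (2) over a bounded covariate range under a joint constraint on $\alpha$ and $\beta$.

Several questions remain. Theorem 1 does not cover classes that are not defined by slope bounds, such as bathtub-shaped MRL functions. We make no claim of efficiency for $\hat m$, and we have not studied its finite sample accuracy. Its asymptotic theory assumes that censoring is independent of the covariates, although Theorem 4(I) does not.

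## Appendix

The following conditions are used only in Theorem 4(II) and (III).

(A1) Model (7) holds with $\alpha\in\mathcal A$, and $g$ is continuously differentiable with $g'>0$.

(A2) $Z$ is bounded and has a nonsingular covariance matrix.

(A3) $C\in(0,\infty]$ is independent of $(T,Z)$, $S_C$ is continuous, and $S_C(T)\ge c_0$ almost surely for some $c_0>0$.

Condition (A3) holds, given independence and continuity, when $T$ is bounded and follow-up can outlast it. For unbounded $T$ it requires a positive fraction of subjects to be followed until failure. Below, $\vee$ denotes the pointwise maximum.

### Proof of Theorem 1

Write $\mathcal N=\mathcal M(p,q)$. The phrase "$q$ is bounded" includes $q\equiv0$. In that case the members of $\mathcal N$ are Lipschitz.

*Step 1: the order structure.* Every $m\in\mathcal M$ satisfies

$$\int_0^\infty\frac{dt}{t+m(t)}=\infty.\tag{9}$$

Otherwise (b) would give $t/\{t+m(t)\}\to0$, and then $\int dt/m<\infty$. Also, since $p\le1$, monotonicity of the clock $A$ implies (b). So a right-continuous function with monotone clocks belongs to $\mathcal N$ if it lies above a member of $\mathcal M$ and is $O\{t+m(t)\}$ at infinity for some $m\in\mathcal M$.

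The class $\mathcal N$ contains the positive constants and is closed under finite minima. A nonempty subset with an upper bound has a least upper bound, namely the right-continuous version of its pointwise supremum. For two functions this is their maximum.

Order $\Omega$ by writing $w\preceq w'$ when $A(w)\le A(w')$ and $B(w)\le B(w')$. Define

$$H(m)=\{(t,x)\in\Omega:x\le m(t)\},\qquad e_w(u)=\sup\{y:(u,y)\preceq w\},$$

with $\sup\emptyset=0$. Then $H(e_w)=\{w':w'\preceq w\}$.

For $w=(t,x)$, the function $e_w$ is right-continuous and has maximum $e_w(t)=x$. To the right of $t$ it follows the level curve of $A$ through $w$. To the left it follows the level curve of $B$ if $q$ is bounded, and is zero if $q\equiv\infty$. It is zero wherever the relevant curve has left $\Omega$. It follows that a positive function $m$ has monotone clocks exactly when $m\ge e_w$ for every $w$ on its graph, that is, when $H(m)$ is a lower set for $\preceq$.

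When $q$ is bounded, we adjoin an *ideal point* $w$ with $A(w)=\infty$ and $B(w)=b$ for each $b$ in the range of $B$. The same formula defines $e_w$. It follows the whole level curve $B=b$, along which $A$ increases to infinity, and it grows at most linearly. For any $\ell\in\mathcal N$ and any ordinary or ideal $w$, the criterion above gives $\ell\vee e_w\in\mathcal N$.

*Step 2: extension to $\mathcal N$.* For $m\in\mathcal N$, let $\bar Rm$ be the least upper bound of $\{Rf:f\in\mathcal C,\ f\le m\}$. This set is nonempty and bounded above because $\mathcal C$ is full.

For $f'\in\mathcal C$, we have $f'\ge m$ exactly when $f'$ dominates every $f\in\mathcal C$ below $m$. This holds exactly when $Rf'\ge\bar Rm$. Thus $R$ maps the members of $\mathcal C$ above $m$ onto those above $\bar Rm$. By fullness, these sets determine the elements of $\mathcal N$ and their order. The same construction for $R^{-1}$ gives the inverse of $\bar R$. So $\bar R$ is a valid effect on $\mathcal N$ extending $R$, and we denote it by $R$.

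*Step 3: irreducible elements.* Fix $\ell\in\mathcal N$. Call $m\ge\ell$, $m\neq\ell$, *irreducible over $\ell$* if $m=m_1\vee m_2$, with $m_i\in\mathcal N$ and $m_i\ge\ell$, forces $m=m_1$ or $m=m_2$. Let $\Omega_\ell$ be the set of ordinary or ideal points with $e_w\not\le\ell$. It is an upper set, and its ordinary points are those strictly above the graph of $\ell$. We claim that the irreducible elements are exactly the functions $\ell\vee e_w$ with $w\in\Omega_\ell$.

Suppose $\ell\vee e_w=m_1\vee m_2$. If $w$ is ordinary, it lies in some $H(m_i)$, and then $m_i\ge e_w$. If $w$ is ideal, then some $H(m_i)$ contains points of the graph of $e_w$ with arbitrarily large $A$, and again $m_i\ge e_w$. So $\ell\vee e_w$ is irreducible.

Conversely, let $m$ be irreducible and put $m_r=\ell\vee e_{(r,m(r))}$. Then $m_r\le m$, with equality at $r$. Splicing $m$ and $m_r$ at $r$ in the two possible orders gives two members of $\mathcal N$ with maximum $m$. Hence $m=m_r$ on $[0,r)$ or on $[r,\infty)$. Let $t$ be the supremum of the $r\ge0$ for which the first alternative holds.

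Suppose $t<\infty$. Letting $r\downarrow t$ and using right-continuity gives $m=m_t$ on $[t,\infty)$. On $[0,t)$ the same identity follows from continuity of $m$ when $q$ is bounded. When $q\equiv\infty$, both sides equal $\ell$ there. So $m=m_t$.

Suppose $t=\infty$. If $q\equiv\infty$ we get $m=\ell$, which is excluded. If $q$ is bounded, letting $r\to\infty$ gives $m=\ell\vee e_w$ for the ideal point with $B(w)=\lim_rB\{r,m(r)\}$. This limit lies in the range of $B$, since otherwise $m=\ell$. The claim follows.

For $w,w'\in\Omega_\ell$, we have $\ell\vee e_w\le\ell\vee e_{w'}$ exactly when $w\preceq w'$. For ordinary $w$, the inequality puts $w$ in $H(\ell)\cup H(e_{w'})$, and $w\notin H(\ell)$. For ideal $w$, apply this to points far along the graph of $e_w$. The converse is clear.

Since $R$ preserves least upper bounds, it maps the irreducible elements over $\ell$ onto those over $R\ell$. It therefore induces an order isomorphism $\Phi_\ell:\Omega_\ell\to\Omega_{R\ell}$, given by

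$$R(\ell\vee e_w)=R\ell\vee e_{\Phi_\ell(w)}.\tag{10}$$

*Step 4: separation of the clocks.* For distinct $w\preceq w'$, the points between them form a chain exactly when $w$ and $w'$ share the value of a clock. Sufficiency is clear. If both clocks increase strictly, then raising the $x$-coordinate of $w$ slightly, and then moving its $t$-coordinate slightly, gives an interior point of $\Omega$ strictly between them in both clocks. Every neighborhood of that point contains incomparable points.

Call $w$ a *top point* if the points above it form a chain. If $q$ is bounded, the top points are the ideal points, and the least top point above $w$ has the same $B$ as $w$. If $q\equiv\infty$, the top points are those with $t=0$, and the least one above $w$ has the same $A$ as $w$. Call the clock singled out in this way the first clock. These notions are defined by the order, so $\Phi_\ell$ transforms the first clock by an increasing bijection. It also maps ordinary points onto ordinary points.

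Two distinct points with the same second clock are the ends of a chain interval. Their images therefore share a clock, and it cannot be the first. The same holds for $\Phi_\ell^{-1}$, so the second clock is also transformed by a bijection. This bijection is increasing, because from any point one can reach every larger value of the second clock while holding the first fixed.

*Step 5: patching.* Let $\ell'\le\ell$ and $w\in\Omega_\ell$. Applying $R$ to $\ell\vee e_w=\ell\vee(\ell'\vee e_w)$ and using (10) gives $\Phi_\ell(w)=\Phi_{\ell'}(w)$. The class $\mathcal N$ is closed under minima and contains arbitrarily small constants. So the maps $\Phi_\ell$ combine into a bijection $\Phi$ of $\Omega$ satisfying (4). Increasing bijections of intervals are continuous, and hence $\Phi$ is a homeomorphism.

Given $m\in\mathcal N$ and $w\in\Omega$, choose $\ell\le m$ with $w\in\Omega_\ell$. By (10), $w\in H(m)$ exactly when $\Phi(w)\in H(Rm)$. Thus

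$$H(Rm)=\Phi\{H(m)\}.\tag{11}$$

If $q$ is bounded, the graph of $m$ is the boundary of $H(m)$ relative to $\Omega$. If $q\equiv\infty$, then $\Phi$ maps vertical lines increasingly onto vertical lines. In both cases graphs are mapped to graphs.

For the converse, a map satisfying (4) preserves $\preceq$ in both directions, and $H(m)$ is the lower set generated by the graph of $m$. So (11) holds, and $R$ is a valid effect. □

### Proof of Corollary 1

In (II) the clocks are $x$ and $-t$, and the claim restates (4). In (III) they are $t+x$ and $x$. On the level set $A=c$ the largest value of $B$ is $c$. Hence $\chi=\psi$, which gives (6).

For (I), we first show that the members with a positive $C^\infty$ hazard are full in $\mathcal M$. Write $v(t)=t+m(t)$, so that the hazard is $v'/m$. Let $\rho$ be a smooth density supported in $(0,1)$. For $0<\varepsilon\le1$, the functions

$$v_\varepsilon(t)=\varepsilon t+\int v(t+\varepsilon y)\rho(y)\,dy$$

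are smooth, have positive derivative, and decrease to $v$ as $\varepsilon\downarrow0$. They satisfy (c) by (9), since $v_\varepsilon(t)\le2v(t+1)$.

To approximate from below, take $0=t_0<t_1<\cdots\to\infty$ with mesh at most $\varepsilon$ and $t_{k+2}<v(t_k)$. Choose strictly increasing $y_k$ with $\max\{t_{k+2},v(t_k)-\varepsilon\}<y_k<v(t_k)$. Let $f$ be smooth with $f'>0$, $t_1<f(0)<y_0$ and $f(t_{k+1})=y_k$. Then $t<f(t)\le v(t)$, and $f(t)\ge v(t-2\varepsilon)-\varepsilon$ for $t\ge2\varepsilon$. Fullness follows.

Theorem 1 now gives $Rm\{\phi(t)\}=\psi\{t+m(t)\}-\phi(t)$. The vertical line at $t$ is mapped onto the vertical line at $\phi(t)$. Letting $x\downarrow0$ gives $\psi=\phi$, which is (5).

Now include bounded supports. A point mass is not the maximum of two strictly smaller MRL functions, because it has the least MRL function among laws with its mean. Any other law is such a maximum. To see this, take $0<r<c<v(0)$ with $v(r)$ below the right endpoint of the support. For one function, replace $v$ by $\max\{t,v(r)\}$ on $[r,\infty)$. For the other, replace $v$ by $c$ on $[0,r)$.

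Thus $R$ permutes the point masses. A law has bounded support exactly when it lies below a point mass, so $R$ restricts to a valid effect on $\mathcal M$, where (5) holds. Every $m$ is the greatest lower bound of the functions $m+\varepsilon\in\mathcal M$, so (5) holds in general.

Finally, (5) gives $Rm(0)=\phi\{m(0)\}$. Commutation with changes of unit then gives $\phi(cx)=c\phi(x)$. Preservation of exponential laws gives $\phi(t+x)=\phi(t)+\phi(x)$. Either identity makes $\phi$ linear. □

### Proof of Theorem 2

(I) The inequality $Rm\ge m$ passes to the extension in Step 2. Given $w\in\Omega$, choose $\ell$ with $w\in\Omega_\ell\cap\Omega_{R\ell}$. The minimum of a small constant and its preimage under $R$ will do. Since $w\in H\{R(\ell\vee e_w)\}$, (10) gives $w\preceq\Phi(w)$. Hence $\psi$ and $\chi$ both lie above the identity.

As $J<\infty$, we may normalize $P(0+)=Q(0+)=0$, with $Q\equiv0$ when $q\equiv\infty$. On the level curve $A=c$, the clock $B$ takes exactly the values in $(-c,\,Q\{P^{-1}(c)\}]$. The map $\Phi$ carries this curve onto the curve $A=\psi(c)$. Comparing left endpoints gives $\chi(-c)=-\psi(c)$, and therefore

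$$c\le\psi(c)=-\chi(-c)\le c.$$

So $\psi$ is the identity, and $\chi$ fixes the negative numbers. Comparing right endpoints shows that $\chi$ fixes the rest of its range. The classes in Corollary 1(I) reduce to the case $(p,q)=(1,\infty)$, as shown in the proof of that corollary.

(II) Suppose $q\equiv\infty$. If $p\equiv0$, use $R_\eta m=e^\eta m$. Otherwise $P$ maps $(0,\infty)$ onto $\mathbb R$, and we use $R_\eta m=P^{-1}\{P(m)+\eta\}$. This shifts the clock $A$ by $\eta$. It preserves (c) by (9), since $|R_\eta m-m|\le|\eta|$.

Suppose $q$ is bounded, and put $A_0=A(0,\cdot)$ and $B_0=B(0,\cdot)$. Every level curve of $A$ starts on the axis $t=0$. Because $J=\infty$, the clock $B$ decreases along it to the lower end of its range. So on the curve $A=A_0(x)$, the clock $B$ takes every value in its range that is at most $B_0(x)$. Define

$$\psi_\eta\{A_0(x)\}=A_0(e^\eta x),\qquad\chi_\eta\{B_0(x)\}=B_0(e^\eta x),$$

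and let $\chi_\eta$ fix any remaining values of $B$. Through (4), these maps define a group of homeomorphisms $\Phi_\eta$ of $\Omega$. They satisfy $\Phi_\eta(0,x)=(0,e^\eta x)$, and $\Phi_\eta(w)\succeq w$ for $\eta>0$.

It remains to show that the graphs of members of $\mathcal N$ are preserved. Distinct points with $A\le A'$ and $B\ge B'$ have $t<t'$. Hence the image of such a graph is the graph of a positive Lipschitz function with monotone clocks on an interval $[0,\bar t)$.

The image is closed in $\Omega$, so if $\bar t<\infty$ the function tends to zero at $\bar t$. Monotonicity of $A$ then requires $p>0$ and $P(0+)>-\infty$. In that case $A$ is unbounded on the original graph and bounded on its image, which is impossible. So $\bar t=\infty$, and linear growth gives (c).

(III) If $g'=c\,p(g)$, then $P\circ g$ is affine, and (2) is the model used in (II) with $\eta$ rescaled.

Conversely, suppose (2) is valid. The map $(t,g(u))\mapsto(t,g(u+\eta))$ satisfies (11). The sets $H(\varepsilon\vee e_w)$ separate the points of $\Omega$, so this map is $\Phi$. By (4),

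$$t+P\{g(u+\eta)\}=\psi_\eta[t+P\{g(u)\}]\qquad\text{for all }t\ge0,\ u\in\mathbb R.$$

Thus $\psi_\eta$ is a translation, and $P\{g(u+\eta)\}-P\{g(u)\}$ does not depend on $u$. The increasing function $P\circ g$ is therefore affine, which gives $g'=c\,p(g)$. □

### Proof of Theorem 3

(I) Since $\mathcal A$ is closed under adding constants, we absorb $\beta^Tz$ into $\alpha$. Members of $\mathcal A$ are continuous. As $s$ grows, $m=g\{\alpha(s)\}$ is nonincreasing and $t+m=g\{\alpha(s)+s\}$ is nondecreasing. They cannot both be constant on an interval, so $t$ increases strictly and continuously from zero.

If $t$ has a finite limit, then $\alpha(s)+s$ is bounded and $m\to0$. Otherwise $m$ is positive and bounded on $[0,\infty)$. In either case (a–d) hold. The support is unbounded exactly when $\alpha(s)+s\to\infty$.

Conversely, a nonincreasing MRL function is continuous. On $\{m>0\}$, the quantity $s=g^{-1}(t+m)-g^{-1}(m)$ increases strictly and continuously from $0$ to $\infty$. Then $\alpha(s)=g^{-1}\{m(t)\}$ is the unique member of $\mathcal A$ that gives $m$.

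(II) Let $m$ correspond to $\alpha$. Fix $s\ge0$ and $u\in\mathbb R$, and put $u_0=\alpha(s)$, $t=\tau(s,u)$ and $t_0=\tau(s,u_0)$. The chords of $m$ have slopes in $[-1,0]$, so $m(t)=g(u_0)-\kappa(t-t_0)$ for some $\kappa\in[0,1]$. Substituting for $t$ and $t_0$ gives

$$g(u)-m(t)=(1-\kappa)\{g(u)-g(u_0)\}+\kappa\{g(u+s)-g(u_0+s)\}.\tag{12}$$

The right side has the sign of $u-u_0$. Applying this with $m=m_2$ and $u=\alpha_1(s)$ shows that $m_1\le m_2$ exactly when $\alpha_1\le\alpha_2$. The operator $R_\eta$ acts by $\alpha\mapsto\alpha+\eta$, so (V1)–(V3) and directionality follow on both classes.

(III) By (6), each $R_\eta$ is determined by a map $\psi_\eta$ with $R_\eta m(0)=\psi_\eta\{m(0)\}$. These maps form a group, and $\psi_\eta(x)>x$ for $\eta,x>0$.

Put $g(u)=\psi_u(1)$. Then $g$ is strictly increasing and $g(u+\eta)=\psi_\eta\{g(u)\}$. A monotone function has a point of continuity, and this identity transfers continuity to every point. A limit of $g$ at $\pm\infty$ lying in $(0,\infty)$ would be a fixed point of $\psi_1$. So $g$ is a link, and (6) becomes (7). □

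### Proof of Theorem 4

We use a uniform central limit theorem for weighted averages. Results of this kind are well known (see Stute 1996 for a single function), and we prove the version needed here.

**Lemma 1** *Assume (A3). Let $f_\theta(T,Z)$ be indexed by a compact Euclidean set and be continuous in $\theta$ as a map into $L_2$. Suppose the class has polynomial $L_2$ bracketing numbers and an envelope $F$ with $EF^3<\infty$. Then $\sqrt n\{n^{-1}\sum_iW_if_\theta(T_i,Z_i)-Ef_\theta\}$ converges weakly to a mean-zero Gaussian process with continuous paths.*

*Proof* With $\rho_n=1-\hat S_C/S_C$, we have $W_i=\delta_i/S_C(T_i)+W_i\rho_n(T_i)$. The first part gives an empirical process covered by the bracketing central limit theorem (van der Vaart and Wellner 1996, Sect. 2.5).

Fix $\bar t$ with $\Pr(T\ge\bar t)>0$. On $[0,\bar t]$, the process $\sqrt n\rho_n$ is uniformly asymptotically linear with a tight Gaussian limit (ibid., Sect. 3.9). By tightness and the uniform law of large numbers, the terms of the second part with $T_i\le\bar t$ contribute

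$$\int f_\theta(t,z)\,\sqrt n\rho_n(t)\,I_{(t\le\bar t)}\,dF_{T,Z}(t,z)+o_p(1)$$

uniformly in $\theta$, where $F_{T,Z}$ is the law of $(T,Z)$. So the conclusion holds if the terms of the second part with $T_i>\bar t$ are omitted.

To bound those terms, condition on all $(T_i,Z_i)$. Let $N(t)=\#\{i:T_i\ge t\}$ and $Y(t)=\#\{i:X_i\ge t\}$, so that $Y(t)$ is binomial with parameters $N(t)$ and $S_C(t)$. On $\{Y(t)>0\}$,

$$\rho_n(t)=\int_{[0,t)}\frac{\hat S_C(u)}{S_C(u)}\,\frac{dM(u)}{Y(u)},$$

where $M$ is the censoring martingale (Andersen et al 1993, Sect. IV.3). The binomial bound $E[I_{(Y>0)}/Y]\le2/(NS_C)$ shows that, for $t\le\max_iT_i$, the conditional second moment of $\rho_n(t)I_{\{Y(t)>0\}}$ is at most $2c_0^{-3}\log(1/c_0)/N(t)$.

Moreover, $\max_iW_i\le\exp(2\hat\Lambda_C)$, where $\hat\Lambda_C$ is the total Nelson–Aalen estimate for censoring. Its mean is at most $\log(1/c_0)$, so $\max_iW_i=O_p(1)$. The omitted terms are therefore bounded by this factor times a variable whose conditional mean is at most a constant multiple of

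$$n^{-1/2}\sum_{T_i>\bar t}F_iN(T_i)^{-1/2}\le4^{2/3}\Big\{\frac1n\sum_iF_i^3I_{(T_i>\bar t)}\Big\}^{1/3}.$$

Here $F_i=F(T_i,Z_i)$, and we used Hölder's inequality with $\sum_{k\le n}k^{-3/4}\le4n^{1/4}$. The limit of the right side can be made arbitrarily small by the choice of $\bar t$. Asymptotic equicontinuity and convergence of the finite-dimensional distributions to Gaussian limits follow. □

(I) Suppose at least one failure is observed. Then $U_n(a,\hat\beta,s)$ is positive for all sufficiently negative $a$ and nonpositive for all large $a$. So $\tilde\alpha(s)$ is finite.

Hold $y=a+s$ fixed and increase $s$. Each threshold $g(y+\hat\beta^TZ_i)-g(y-s+\hat\beta^TZ_i)$ increases but stays below $g(y+\hat\beta^TZ_i)$. Hence only negative terms leave the sum, and $U_n(y-s,\hat\beta,s)$ is nondecreasing in $s$. It follows that $s+\tilde\alpha(s)$ is nondecreasing. The running infimum is then finite and nonincreasing, and it keeps this property. So $\hat\alpha\in\mathcal A$, and Theorem 3(I) applies.

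(II) By (1), $\int_t^\infty S(u|Z)\,du\le m(0|Z)e^{-t/m(0|Z)}$. As $m(0|Z)$ is bounded, $T$ has moments of all orders.

Equation (8) is the first-order condition of a concave criterion. Its population version is solved by $(\alpha(0),\beta)$ and has a nonsingular derivative there. Lemma 1 and concavity give existence, uniqueness and consistency of the solution with probability tending to one. A Taylor expansion then expresses $\sqrt n(\hat\beta-\beta)$ as a linear function of the process in Lemma 1, up to $o_p(1)$. This gives asymptotic normality.

Fix $\sigma<\infty$ and consider the compact set

$$\Theta=\{(a,b,s):0\le s\le\sigma,\ \ \alpha(0)-s-1\le a\le\alpha(s)+\varepsilon,\ \ |b-\beta|\le\varepsilon\}.$$

Write $u=a+b^TZ$, $u_0=\alpha(s)+\beta^TZ$ and $t=\tau(s,u)$. When $b=\beta$ and $a\le\alpha(s)$, (12) gives $m(t|Z)\ge g(u)$. The function $m(\cdot|Z)$ is 1-Lipschitz. So for small $\varepsilon$ it is uniformly bounded away from zero up to and slightly beyond all these ages $t$. The hazard is at most $1/m$. Hence the conditional density of $T$ is bounded there, and $S(t|Z)$ is bounded away from zero.

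The function averaged in $U_n$ is $(T-t)_+-g(u)I_{(T>t)}$. Both $t$ and $g(u)$ are Lipschitz in $(a,b,s)$, uniformly in $Z$. By the density bound, a parameter cell of diameter $h$ is covered by a bracket of $L_2$ size $O(h^{1/2})$. Lemma 1 therefore applies to $\mathbb U_n=\sqrt n(U_n-U)$, jointly with (8). By (12), the centering function is

$$U(a,b,s)=E\big[S(t|Z)\{m(t|Z)-g(u)\}\big]=-E\big[D\,\{a-\alpha(s)+(b-\beta)^TZ\}\big].\tag{13}$$

Here $D$ is $S(t|Z)$ times a convex combination of difference quotients of $g$. It lies between two positive constants on $\Theta$.

Take $L$ large. By (13), the following holds with probability arbitrarily near one for large $n$, simultaneously for $s\le\sigma$. The function $U_n(\cdot,\hat\beta,s)$ is positive on $[\alpha(0)-s-1,\ \alpha(s)-L/\sqrt n]$ and negative at $\alpha(s)+L/\sqrt n$. Part (I) gives $\tilde\alpha(s)\ge\tilde\alpha(0)-s=\hat\alpha_0-s$, which rules out an earlier crossing. Since $\alpha$ is nonincreasing,

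$$\sup_{s\le\sigma}|\hat\alpha(s)-\alpha(s)|\le\sup_{s\le\sigma}|\tilde\alpha(s)-\alpha(s)|=O_p(n^{-1/2}).$$

By compactness, we may choose $\sigma$ with $t<\tau\{\sigma,\alpha(\sigma)+\beta^Tz\}$ throughout $\mathcal K$. Let $s$ and $\hat s$ be the true and fitted operational ages of $(t,z)\in\mathcal K$. The true map from operational age to age is strictly increasing and jointly continuous. Hence $\hat s\le\sigma$ on $\mathcal K$ with probability tending to one, and $\hat s-s\to0$ uniformly in probability. Applying (12) at $\hat s$ with $u=\hat\alpha(\hat s)+\hat\beta^Tz$ gives

$$\hat m(t|z)-m(t|z)=k_n\,\{\hat\alpha(\hat s)-\alpha(\hat s)+(\hat\beta-\beta)^Tz\},\tag{14}$$

where $k_n$ is a convex combination of difference quotients of $g$. It is uniformly bounded in probability, which proves the rate.

(III) If $\alpha$ is continuously differentiable, then in (7) we have $dt/ds=(1+\alpha')g'(u_0+s)-\alpha'g'(u_0)>0$. So $m'(t|z)$ exists and is jointly continuous where $m>0$. As $u-u_0\to0$, the convex combination of difference quotients arising from (12) converges, locally uniformly, to

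$$k(s,z)=\{1+m'(t_0|z)\}\,g'(u_0)-m'(t_0|z)\,g'(u_0+s),\qquad t_0=\tau(s,u_0).$$

Thus $D\to D_s=S(t_0|Z)k(s,Z)$ uniformly. Insert $a=\alpha(s)+y/\sqrt n$ and $b=\hat\beta$ in (13). By equicontinuity of $\mathbb U_n$, the function $\sqrt nU_n$ is affine in $y$ with slope $-ED_s$, up to an $o_p(1)$ term that is uniform in $s\le\sigma$ and bounded $y$. Its first crossing therefore satisfies

$$\sqrt n\{\tilde\alpha(s)-\alpha(s)\}=\frac{\mathbb U_n\{\alpha(s),\beta,s\}-E(D_sZ)^T\sqrt n(\hat\beta-\beta)}{ED_s}+o_p(1),$$

uniformly in $s\le\sigma$. So $\sqrt n(\tilde\alpha-\alpha,\hat\beta-\beta)$ converges weakly to a mean-zero Gaussian pair $(\xi,\zeta)$, where $\xi$ has continuous paths.

Fix $h>0$. Since $\alpha$ is strictly decreasing, with probability tending to one the infimum defining $\hat\alpha(s)$ may be restricted to $r\ge s-h$, for all $s\le\sigma$. Then $\tilde\alpha(s)-\hat\alpha(s)$ is nonnegative and at most the oscillation of $\tilde\alpha-\alpha$ over an interval of length $h$. Equicontinuity gives $\sup_{s\le\sigma}|\hat\alpha-\tilde\alpha|=o_p(n^{-1/2})$.

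Finally, $k_n\to k(s,z)$ uniformly in probability in (14). Hence $\sqrt n(\hat m-m)$ converges weakly to $k(s,z)\{\xi(s)+\zeta^Tz\}$, where $s$ is the operational age of $(t,z)$. □
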